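# Extremes of spectral bisection: Size and reliability of the largest eigenvector elements in two-block random regular graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral bisection keeps the signs of an eigenvector and discards the magnitudes. We ask how large the largest elements are and how far they can be trusted. We treat the two-block random $c$-regular graphs of Kawamoto and Kabashima, with fixed degree $c\ge3$, fixed module proportions, and block strength in the detectable range $(c-1)^{-1/2}<\Gamma<1$. When the eigenvector has unit mean square, its largest element is of order $(\ln N)^\alpha$, where $\alpha=\ln(1/\Gamma)/\ln(c-1)<1/2$. The prefactor is periodic in $\ln\ln N$, and for equal modules it is not constant. The vertex carrying this element is classified correctly with limiting probability $q<1$, determined by the magnetization of an Ising model on the Bethe lattice. The same $q$ is the accuracy on the top $K$ vertices for $1\ll K\ll N$, and no method can select a growing number of vertices with higher accuracy. For cubic graphs with equal modules, $q$ tends to about $0.99$ as the detectability threshold is approached.

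## I. Introduction

Kawamoto and Kabashima [1] studied two limitations of spectral graph partitioning: the detectability threshold and the localization of eigenvectors. Their reference case, in which no irregular degree can trap an eigenvector, is the random regular graph with two planted modules. For these graphs they used the replica method to find the second-smallest Laplacian eigenvalue and the distribution of the elements of its eigenvector $x$. They observed that this distribution is not Gaussian, although a Gaussian fit estimates the overall classification error well.

Localization, however, concerns the largest elements. These are also the elements one would use to pick a few safe representatives of each module. It is therefore natural to ask how large they are, and whether their vertices are classified correctly. Extrapolated to the tails, the Gaussian fit for equal modules predicts a size of order $\sqrt{\ln N}$ and no errors. We show that both predictions fail throughout the detectable region, and we find the exact answers.

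Earlier results do not reach this question. Elementwise estimates for block models are known when degrees grow at least logarithmically [2]. For dense block models, DePavia and Steinerberger [3] showed that extreme elements are especially reliable. At bounded average degree, informative eigenvectors have been related to the Kesten–Stigum martingale [4] and its weighted versions, first heuristically [5] and then rigorously [6–8]. Those approximations hold in mean square, which does not control the extremes.

For uniform random regular graphs of fixed degree, which have no planted modules, Huang and Yau [9] bounded all eigenvector elements by a power of $\ln N$. In the regular block model of Ref. [10], every vertex has the same number of outside neighbors, so the planted vector is an exact eigenvector. The ensemble of Ref. [1] fixes only the total number of edges between the modules.

For this ensemble we determine the leading order of the maximum, including its prefactor, and the limit law of its fluctuations. The exponent $\alpha$ varies continuously between $0$ and $1/2$, so the eigenvector is flatter than a uniformly random direction. We also find the accuracy of the top elements and prove that it is optimal among all methods.

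The proofs adapt several existing ideas. The path expansion follows Massoulié [6] and, more closely, Bordenave's proof of Friedman's theorem [11]; we iterate it to control every element. Periodic corrections to the tails of branching-process limits go back to Harris [12] and to Biggins and Bingham [13]. Our proof that the oscillation is present uses the Lee–Yang circle map of the Cayley tree, described for example in Ref. [14]. Bounding all methods by revealing the labels outside a ball is an idea of Mossel, Neeman, and Sly [15].

Section II defines the model. Section III approximates all elements of the eigenvector by a local statistic, and Sec. IV derives the tail of that statistic. We treat the largest elements in Sec. V, prove optimality in Sec. VI, and summarize in Sec. VII. The appendices contain the counting arguments and the proof of oscillation.

## II. Two-block random regular graphs and the spectral method

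Fix an integer $c\ge3$ and positive rationals $p_1,p_2,\gamma$ with $p_1+p_2=1$. The size $N$ tends to infinity through values for which $p_rN$, $\gamma N$, and $(cp_r-\gamma)N/2$ are integers. The vertices are split uniformly at random into modules $V_1,V_2$ of sizes $p_1N,p_2N$. The graph is uniform among the simple $c$-regular graphs with exactly $\gamma N$ edges between the modules. Set

$$
b=c-1,\qquad \Gamma=1-\frac{\gamma}{cp_1p_2},\qquad \theta=b\Gamma,\qquad \alpha=\frac{\ln(1/\Gamma)}{\ln b}.
$$

Throughout the paper we assume that the parameters lie in the detectable region,

$$
b^{-1/2}<\Gamma<1. \tag{1}
$$

Thus $\sqrt b<\theta<b$ and $0<\alpha<1/2$. Positive constants $C,c_0,c_1,\dots$ may depend on the parameters, and "w.h.p." means with probability tending to one.

The planted vector $\sigma$ equals $\sqrt{p_2/p_1}$ on $V_1$ and $-\sqrt{p_1/p_2}$ on $V_2$. Let $A$ be the adjacency matrix and let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of the Laplacian $L=c-A$. We take an eigenvector $x\perp\mathbf 1$ for $\lambda_2$ with

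$$
x^{\mathrm T}x=N,\qquad x^{\mathrm T}\sigma\ge0 .
$$

The spectral method assigns $i$ to $V_1$ when $x_i>0$. We discuss the largest positive elements; exchanging the modules gives the results for the negative ones.

We work with matchings. Each vertex receives $c$ half-edges, and the $n=cN$ half-edges are paired uniformly, subject to having $\gamma N$ pairs between the modules. Conditioning on a simple graph recovers the ensemble above. The *label* of a vertex is its module index, and its *$k$-ball* is the subgraph traced by the walks of length at most $k$ from it. For $i\in V_r$ and $j\in V_{r'}$, put $w_{rr'}=1+\Gamma\sigma_i\sigma_j>0$. Appendix A proves the following facts.

**Lemma 1.** *Let $v\le N^{1/3}$.*

*(a) A prescribed subgraph on at most $v$ vertices, with prescribed labels and disjoint pairs of half-edges, occurs with probability*

$$
\bigl(1+O(v^2/N)\bigr)\prod_{\text{vertices}}p_r\prod_{\text{edges}}\frac{w_{rr'}}{n}. \tag{2}
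$$

*(b) Suppose the $k$-ball of the $c$-regular tree has at most $v$ vertices. The $k$-ball of a given vertex contains a cycle with probability $O(v^2/N)$, even conditionally on a smaller labeled ball that is a tree. It contains two independent cycles with probability $O(v^4/N^2)$.*

*(c) The probability that the graph is simple has a positive limit.*

By (c), statements that hold w.h.p. transfer to simple graphs. By (a), labeled balls are described, with small relative error, by the Markov chain on the $c$-regular tree with stationary law $(p_1,p_2)$ and transition matrix

$$
\Pi_{rr'}=p_{r'}w_{rr'}=\Gamma\delta_{rr'}+(1-\Gamma)p_{r'} .
$$

On the graph or on the tree, let $(S_k)_{ij}$ count the non-backtracking walks of length $k$ from $i$ to $j$, and define

$$
X_i^{(k)}=\frac{(S_k\sigma)_i}{c\,b^{k-1}\Gamma^k}\qquad(k\ge1).
$$

On the tree with root $o$, the variables $\xi_j=\sigma_j-\Gamma\sigma_{\mathrm{parent}(j)}$ are bounded martingale differences in breadth-first order. Writing $|j|$ for the depth, we have

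$$
X_o^{(k)}=\sigma_o+\frac bc\sum_{1\le|j|\le k}\theta^{-|j|}\xi_j . \tag{3}
$$

Since $\theta^2>b$, this converges to a variable $X=X_o$, which is sub-Gaussian by Azuma's inequality. Splitting the walks according to their first half-edge $e$ gives

$$
X_i=\frac1c\sum_{e\text{ at }i}Y_e,\qquad Y_e=\frac1\theta\sum_{e\to e'}Y_{e'} . \tag{4}
$$

The last sum runs over the $b$ non-backtracking continuations of $e$. Given the label of $i$, the variables $Y_e$ at $i$ are independent, each with mean $\sigma_i$. Up to normalization, Eq. (4) is the fixed-variance saddle-point equation of Ref. [1].

## III. Elements of the second-smallest eigenvector

The first step is to show that the local statistic describes every element of $x$. Define $\chi>0$ by

$$
\chi^2=\frac{c\,(b\Gamma^2-1)}{b^2\Gamma^2-1}.
$$

**Theorem 1.** *Assume Eq. (1). In probability,*

$$
\lambda_2\to(1-\Gamma)(b-1/\Gamma),\qquad \lambda_3\ge c-2\sqrt b-o(1),\qquad x^{\mathrm T}\sigma/N\to\chi .
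$$

*For every sufficiently small $\epsilon>0$ there is $\delta>0$ such that, with $\ell=\lfloor\epsilon\log_bN\rfloor$, w.h.p.*

$$
\max_i\bigl|x_i-\chi X_i^{(\ell)}\bigr|\le N^{-\delta}. \tag{5}
$$

The eigenvalue and the overlap agree with the replica predictions of Ref. [1].

For the proof we use matrices indexed by half-edges, and we regard $\sigma$ also as a vector on half-edges. Let $M$ be the matrix of the matching. Let $Q_{ee'}$ be the indicator that $e\ne e'$ belong to the same vertex. The non-backtracking matrix is $B=MQ$, and we set

$$
\bar M=\frac{\mathbf 1\mathbf 1^{\mathrm T}+\Gamma\sigma\sigma^{\mathrm T}}{n},\qquad
\bar B=\bar MQ=\frac{b\,\mathbf 1\mathbf 1^{\mathrm T}+\theta\,\sigma\sigma^{\mathrm T}}{n}.
$$

We write $U\prec U'$, or $U=O_\prec(U')$, if for each fixed $\eta>0$ we have $|U|\le N^\eta U'$ w.h.p. The next lemma is proved in Appendix B.

**Lemma 2.** *For small $\epsilon$ there are random matrices $\Delta_0=1,\Delta_1,\dots,\Delta_\ell$ such that w.h.p., for all $k\le\ell$,*

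$$
B^k=\Delta_k+\sum_{j=1}^k\Delta_{j-1}\bar BB^{k-j}+R_k,\qquad \|R_k\|\le N^{-3/4}. \tag{6}
$$

*Moreover, for each fixed $j\ge0$ and simultaneously for $k\le\ell$,*

$$
\|\Delta_\ell\|\prec b^{\ell/2},\qquad \|\Delta_\ell^{\,j}\Delta_k\sigma\|_\infty\prec b^{(j\ell+k)/2}. \tag{7}
$$

*Proof of Theorem 1.* We first apply the expansion to $\sigma$. Put $a_k=\sigma^{\mathrm T}B^k\sigma/n$ and $d_k=\sigma^{\mathrm T}\Delta_k\sigma/n$, so that $a_0=d_0=1$. For $k\ge1$,

$$
X_i^{(k)}=\frac1c\sum_{e\text{ at }i}\theta^{-k}(B^k\sigma)_e,\qquad a_k=\frac{\theta^k}{N}\sum_i\sigma_iX_i^{(k)} .
$$

By Lemma 1, the labeled $\ell$-balls of two random vertices are within total variation distance $O(N^{2\epsilon-1})$ of independent trees. On the tree, $\mathbb E\,\sigma_oX_o^{(k)}=1$. Also $|\theta^kX_i^{(k)}|\le CN^\epsilon$. Hence $\mathbb E(a_k-\theta^k)^2=O(N^{4\epsilon-1})$, and w.h.p.

$$
|a_k-\theta^k|\le N^{-1/3}\qquad(k\le\ell). \tag{8}
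$$

Since $\mathbf 1^{\mathrm T}B=b\mathbf 1^{\mathrm T}$ and $\mathbf 1^{\mathrm T}\sigma=0$, we have $\bar BB^k\sigma=\theta a_k\sigma$. Equations (6)–(8) then give

$$
\theta^k=\sum_{j=0}^k\theta^{k-j}d_j+O(N^{-1/4}).
$$

Subtracting $\theta$ times the same relation for $k-1$ shows that $d_k=O(N^{-1/4})$ for $1\le k\le\ell$.

Fix $\mu_0\in(\sqrt b,\theta)$, and set

$$
\tau=(\sqrt b/\mu_0)^\ell,\qquad z(\mu)=\sum_{k<\ell}\mu^{-k}\Delta_k\sigma .
$$

The number $\tau$ decays as a power of $N$ and is at least $N^{-\epsilon/2}$. Uniformly for $|\mu|\ge\mu_0$,

$$
\|z(\mu)\|_\infty+\|z'(\mu)\|_\infty\prec1,\qquad \sigma^{\mathrm T}z(\mu)/n=1+O(N^{-1/4}). \tag{9}
$$

Applying Eq. (6) with $k=\ell$ to $\sigma$ also yields

$$
\|\theta^{-\ell}B^\ell\sigma-z(\theta)\|_\infty\prec\tau. \tag{10}
$$

Next we apply the expansion to an eigenvector. Call $u\perp\mathbf 1$ an *outlier* if $\|u\|^2=N$ and $Au=(\mu+b/\mu)u$ for a real $\mu$ with $|\mu|\ge\mu_0$. Necessarily $|\mu|\le b$. For a half-edge $e$ leading from $i$ to $j$, put $y_e=\mu u_j-u_i$. Direct substitution gives

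$$
By=\mu y,\qquad \sum_{e\text{ at }i}y_e=(\mu^2-1)u_i .
$$

In particular, $\mathbf 1^{\mathrm T}y=0$ and $\|y\|\asymp\sqrt N$. With $\omega=\sigma^{\mathrm T}y/n$ and $W=\mu^{-\ell}\Delta_\ell$, Eq. (6) becomes

$$
y=\frac{\theta\omega}{\mu}\,z(\mu)+Wy+\mu^{-\ell}R_\ell y. \tag{11}
$$

Here $\|W\|\prec\tau$, and the last term has Euclidean norm $O(N^{-1/4})$. Taking norms and using Eq. (9) shows that $1/|\omega|\prec1$. Taking the inner product with $\sigma$ then gives

$$
|\mu-\theta|\prec\tau. \tag{12}
$$

Substitute Eq. (11) into itself $J$ times, where $J$ is a constant with $\tau^{J-1}\sqrt N\le1$. The term $W^Jy$ and the terms containing $R_\ell$ are $O_\prec(\tau)$ even in Euclidean norm. For $1\le j<J$, Eq. (7) gives $\|W^jz(\mu)\|_\infty\prec\tau^j$. Together with Eqs. (9), (10), and (12), this proves $\|y-\omega\theta^{-\ell}B^\ell\sigma\|_\infty\prec\tau$. Summing over the half-edges at each vertex, we obtain

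$$
\Bigl\|u-\frac{u^{\mathrm T}\sigma}{N}X^{(\ell)}\Bigr\|_\infty\prec\tau. \tag{13}
$$

Two orthogonal vectors of norm $\sqrt N$ cannot both satisfy Eq. (13). Hence there is at most one outlier, up to sign.

It remains to prove existence and to compute the overlap. The standard identity

$$
\sum_{k\ge0}S_kt^k=(1-t^2)(1-tA+bt^2)^{-1}
$$

shows that $S_\ell$ acts on an outlier as $\frac{\mu^2-1}{\mu^2-b}\mu^\ell+O(b^{\ell/2})$. On the other eigenvectors in $\mathbf 1^\perp$ it acts as $O(\ell\mu_0^\ell)$. By Eq. (8), $\sigma^{\mathrm T}S_\ell\sigma/N=(c/b)\theta^\ell+O(N^{-1/3})$, which is much larger than $\ell\mu_0^\ell$. An outlier therefore exists, and by Eq. (12) it is $\pm x$. Comparing the two expressions gives

$$
\Bigl(\frac{x^{\mathrm T}\sigma}{N}\Bigr)^2=\frac cb\,\frac{\theta^2-b}{\theta^2-1}+O(N^{-\delta'})=\chi^2+O(N^{-\delta'})
$$

for some $\delta'>0$. Since $\|X^{(\ell)}\|_\infty\prec1$, Eq. (13) implies Eq. (5). The eigenvalue statements follow from Eq. (12) and from letting $\mu_0\downarrow\sqrt b$. ∎

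## IV. Tail of the distribution of the elements

We now study $X$ on the tree. Let $T_r(t)$ be the probability that $X>t$ given that the root has label $r$, and let $T=p_1T_1+p_2T_2$. The tails are governed by the map

$$
f=f_1-f_2,\qquad f_r(h)=\ln\bigl(\Pi_{r1}e^{bh}+\Pi_{r2}\bigr).
$$

This map is bounded and increasing, with $f(0)=0$ and $f'(0)=\theta>1$. The function $1/f'$ is a positive combination of $e^{bh}$, $1$, and $e^{-bh}$, so it is strictly convex. Consequently $f(h)-h$ first increases and then decreases on $(0,\infty)$. There is thus a unique positive fixed point $h_*$. It satisfies $0<f'(h_*)<1$ and attracts every positive orbit. Define

$$
q=\frac{p_1e^{ch_*}}{p_1e^{ch_*}+p_2}\in(p_1,1). \tag{14}
$$

**Theorem 2.** *Assume Eq. (1). There is a real analytic function $I$ on $(0,\infty)$, with $I,I',I''>0$ and $I(t/\Gamma)=bI(t)$, such that as $t\to\infty$*

$$
-T_r'(t)\sim I'(t)\,T_r(t)\sim C_r\sqrt{I''(t)}\;e^{-I(t)},\qquad C_1/C_2=e^{ch_*}. \tag{15}
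$$

*Its inverse has the form $I^{-1}(y)=y^\alpha\Phi(\log_by)$, where $\Phi$ is positive and has period one. If $p_1=p_2$, then $\Phi$ is not constant.*

*Proof.* Let $\phi_r(z)$ be the expectation of $e^{zY_e/c}$, given that $e$ belongs to a vertex with label $r$. These functions are entire. By Eq. (4), the conditional moment generating function of $X$ is $\phi_r^c$, and

$$
\phi_r(\theta z)=\Pi_{r1}\phi_1(z)^b+\Pi_{r2}\phi_2(z)^b. \tag{16}
$$

We first find the growth near the positive axis. With $h=\ln(\phi_1/\phi_2)$, Eq. (16) reads

$$
h(\theta z)=f(h(z)),\qquad \ln\phi_2(\theta z)=b\ln\phi_2(z)+f_2(h(z)).
$$

Since $h(0)=0$ and $h'(0)>0$, we have $h(s)\to h_*$ as $s\to+\infty$.

Choose a complex disk around $h_*$ on which $f_1,f_2$ are analytic and $f$ is a contraction. For large $s_0$, the $\phi_r$ do not vanish in a thin complex neighborhood of $[s_0,\theta s_0]$, and $h$ maps that neighborhood into the disk. The recursion propagates both properties to the part $|z|\ge s_0$ of a thin sector around the positive axis. In this sector, $h(z)\to h_*$ as $|z|\to\infty$.

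Put $\kappa_2=-f_2(h_*)/(b-1)$ and $\kappa_1=\kappa_2+h_*$. The function

$$
\Lambda(z)=\lim_{k\to\infty}b^{-k}\ln\phi_2(\theta^kz)
=\ln\phi_2(z)-\kappa_2+\sum_{k\ge0}\frac{f_2(h(\theta^kz))-f_2(h_*)}{b^{k+1}}
$$

is analytic there and satisfies

$$
\Lambda(\theta z)=b\Lambda(z),\qquad \ln\phi_r(z)=\Lambda(z)+\kappa_r+o(1)\quad(|z|\to\infty). \tag{17}
$$

The first relation extends $\Lambda$ to the whole sector.

We next bound the decay along vertical lines. Set $\rho=\ln b/\ln\theta=1/(1-\alpha)\in(1,2)$, and

$$
\Psi(z)=\max_r\frac{|\phi_r(z)|}{\phi_r(\operatorname{Re}z)} .
$$

Equation (16) gives $\Psi(\theta z)\le\Psi(z)^b$. The conditional variances of $Y_e$ are positive because $\Gamma<1$. Taylor's formula therefore gives $\Psi(z)\le e^{-c_0(\operatorname{Im}z)^2}$ near the origin. Scaling outward, we find

$$
\Psi(z)\le\exp\bigl[-c_1|z|^{\rho-2}(\operatorname{Im}z)^2\bigr]\qquad(|z|\ge1). \tag{18}
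$$

Apply this bound at $\theta^k(s+iy)$, take logarithms, and divide by $b^k$. Letting $k\to\infty$ and then $y\to0$ gives

$$
\Lambda''(s)\ge2c_1s^{\rho-2}\qquad(s>0). \tag{19}
$$

By scaling, $\Lambda(0+)=\Lambda'(0+)=0$. It follows that $\Lambda^{(j)}(s)\asymp s^{\rho-j}$ for $j=0,1,2$. Scaling also gives $\Lambda'''(z)=O(|z|^{\rho-3})$ in a smaller sector.

Define $I(t)=\sup_{s>0}[st-c\Lambda(s)]$. The maximizer is $s=I'(t)$, and $I''(t)=1/(c\Lambda''(s))$. The relation $I(t/\Gamma)=bI(t)$ and the form of $I^{-1}$ follow from Eq. (17).

By Eq. (18), Fourier inversion applies:

$$
T_r(t)=\frac1{2\pi}\int_{-\infty}^{\infty}\phi_r(s+iy)^c\,e^{-(s+iy)t}\frac{dy}{s+iy}.
$$

The same formula without the denominator gives $-T_r'(t)$. Take $s=I'(t)$ and substitute $y=\xi\sqrt{I''(t)}$, so that $|y|\asymp|\xi|s^{1-\rho/2}$. For fixed $\xi$, Eq. (17) and Taylor's formula give

$$
e^{I(t)}\phi_r(s+iy)^ce^{-(s+iy)t}\to e^{c\kappa_r-\xi^2/2},\qquad \frac{s}{s+iy}\to1 .
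$$

By Eq. (18), the first expression is bounded in modulus by $C\exp[-c_2\min(\xi^2,|\xi|^\rho)]$. Dominated convergence proves Eq. (15), with $C_r=e^{c\kappa_r}/\sqrt{2\pi}$. The last assertion is proved in Appendix C. ∎

Scaling gives $I^{(j)}(t)\asymp t^{1/\alpha-j}$ for $j=0,1,2$. Write $q_1=q$ and $q_2=1-q$. Integrating $-T_r'/T_r\sim I'$, we obtain, locally uniformly in $u$,

$$
\frac{p_r\,T_r\bigl(t+u/I'(t)\bigr)}{T(t)}\to q_re^{-u}\qquad(t\to\infty). \tag{20}
$$

We also need to know that two nearby values are rarely large together.

**Lemma 3.** *If $o$ and $j$ are at distance $d\ge1$ in the tree, then for $t>0$*

$$
\mathbb P(X_o>t,\;X_j>t)\le\exp\bigl[Cd-(1+c_3)I(t)\bigr].
$$

*Proof.* Consider the half-edges $e$ that leave the path from $o$ to $j$, and let $k(e)\in\{0,\dots,d\}$ be their positions along it. By Eq. (4),

$$
cX_o=\sum_e\theta^{-k(e)}Y_e,\qquad cX_j=\sum_e\theta^{k(e)-d}Y_e .
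$$

Given the labels on the path, these $Y_e$ are independent. Since $\ln\phi_r\le\Lambda+C$ on $(0,\infty)$,

$$
\ln\mathbb E\,e^{s(X_o+X_j)/2}\le Cd+\sum_e\Lambda\Bigl(s\,\frac{\theta^{-k(e)}+\theta^{k(e)-d}}2\Bigr).
$$

We have $\sum_eb^{-k(e)}=\sum_eb^{k(e)-d}=c$. Convexity and scaling therefore bound the last sum by $c\Lambda(s)$.

For a term with $k(e)=0$, the two averaged arguments are at most $s$ and differ by at least $s(1-1/\theta)$. Equation (19) improves the bound for this term by a constant times $s^\rho$. Markov's inequality with $s=I'(t)$, for which $s^\rho\asymp I(t)$, completes the proof. ∎

## V. Largest elements and the fraction of correctly classified vertices

We can now answer the question posed in Sec. I. Define $t_N$ by $NT(t_N)=1$, and let $s_N=I'(t_N)\asymp(\ln N)^{1-\alpha}$.

**Theorem 3.** *Assume Eq. (1).*

*(a) For $r=1,2$, the point processes $\{s_N(x_i/\chi-t_N):i\in V_r\}$ converge jointly, on every half-line $(u_0,\infty)$, to independent Poisson processes with intensities $q_re^{-u}du$. In particular, the maximum has Gumbel fluctuations,*

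$$
\frac{\max_ix_i}{(\ln N)^\alpha\,\Phi(\log_b\ln N)}\to\chi\quad\text{in probability}, \tag{21}
$$

*and the maximizing vertex belongs to $V_1$ with probability tending to $q$.*

*(b) If $K\to\infty$ and $K/N\to0$, the fraction of the $K$ vertices with the largest $x_i$ that belong to $V_1$ tends to $q$ in probability.*

*Proof.* Since $\epsilon$ in Theorem 1 can be arbitrarily small, a diagonal argument gives a radius $\ell$ such that

$$
\sqrt{\ln N}\le\ell=o(\ln N),\qquad \max_i|x_i/\chi-X_i^{(\ell)}|\le(\ln N)^{-2}\quad\text{w.h.p.} \tag{22}
$$

Balls of radius $O(\ell)$ now have $N^{o(1)}$ vertices. On the tree, Eq. (3) and Azuma's inequality give

$$
\mathbb P\bigl(|X-X_o^{(\ell)}|>(\ln N)^{-2}\bigr)\le N^{-3}. \tag{23}
$$

We treat both parts together, taking $K=1$ in (a). Let $NT(t)=K$ and $s=I'(t)$. Then $t\to\infty$ and $s=O(\ln N)$, so the errors in Eqs. (22) and (23) are $o(1/s)$.

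*Vertices near cycles.* By Lemma 1(b), the expected number of vertices whose $\ell$-ball is not a tree is $N^{o(1)}$, and w.h.p. no such ball has two independent cycles. Fix the shape of a ball with one cycle. By Eq. (2), its labels have a bounded density with respect to the Markov chain on a breadth-first spanning tree.

A connected graph with at most one cycle has at most two non-backtracking walks of a given length between two given vertices. This is seen on its universal cover, which in the presence of a cycle is a line with trees attached. Thus every $\sigma_j$ has coefficient at most $2\theta^{-\ell}$ in $X^{(\ell)}$. When we expand in the differences $\xi_j$ of the spanning tree, with $\xi_o=\sigma_o$, the coefficient of $\xi_j$ is at most

$$
C\theta^{-\ell}\sum_{d\le\ell-|j|}\theta^d=O(\theta^{-|j|}).
$$

The first $k$ levels contribute at most $C\Gamma^{-k}$. The squared coefficients of the remaining levels sum to at most $C(b\Gamma^2)^{-k}$. Choosing $\Gamma^{-k}$ to be a small constant multiple of $y$, Azuma's inequality gives

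$$
\mathbb P\bigl(|X^{(\ell)}|>y\mid\text{shape}\bigr)\le Ce^{-c_4y^{1/\alpha}} .
$$

Hence w.h.p. all vertices whose balls are not trees have $|X^{(\ell)}|=o((\ln N)^\alpha)$. If $K\le\sqrt N$, then $t\asymp(\ln N)^\alpha$, and these vertices lie far below level $t$. If $K>\sqrt N$, their number is $o(K)$. They can be ignored in both cases.

*Counting peaks.* Fix $u$. A *peak* is a vertex whose $\ell$-ball is a tree and which has $X^{(\ell)}>t+u/s$. By Eqs. (2), (20), and (23), the expected number of peaks in $V_r$ is

$$
(1+o(1))\,Kq_re^{-u}. \tag{24}
$$

An *object* is a peak together with its ball, or a loop, or a pair of parallel edges. A *collision* is a pair of distinct objects with a common vertex. By Eq. (2), the expected number of tuples of vertex-disjoint objects or collisions factorizes, up to a factor $1+o(1)$.

The expected number of collisions is always at most $KN^{o(1)}$. When $K\le\sqrt N$ it is much smaller, as we see by considering three cases.

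- Two peaks whose balls have a tree as their union contribute at most $N^{1+o(1)}[e^{-(1+c_3)I(t)}+N^{-3}]$, by Lemma 3 and Eq. (23).
- Any other collision involving a peak creates a cycle in the $3\ell$-ball of that peak. These contribute at most $KN^{-1+o(1)}$, by Lemma 1(b).
- Collisions involving no peak contribute $O(1/N)$.

Equation (15) gives $e^{-I(t)}=KN^{-1+o(1)}$. For $K\le\sqrt N$, the total is therefore at most $KN^{-c_5}$.

*Part (b).* In both ranges of $K$, the expected number of collisions is $o(K^2)$. By Chebyshev's inequality, the number of peaks in each module is concentrated around Eq. (24). For any fixed $\eta>0$, the top $K$ vertices therefore include the peaks for $u=\eta$. Apart from $o(K)$ vertices, they are included among the peaks for $u=-\eta$. Letting $\eta\downarrow0$ proves (b).

*Part (a).* Consider the joint factorial moments of the numbers of loops, of parallel pairs, and of peaks classified by module and by disjoint intervals of $s(X^{(\ell)}-t)$. The vertex-disjoint tuples give the moments of independent Poisson variables.

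In any other tuple, choose a collision and add further members to form a maximal vertex-disjoint family. Each remaining member meets this family, so it has only $N^{o(1)}$ possible positions. Such tuples contribute $N^{-c_5+o(1)}$ in total.

The counts thus converge to independent Poisson variables. In particular, conditioning on a simple graph does not change the limit for the peaks. Equation (22) transfers the result to $x$. Finally, $I(t_N)=\ln N+O(\ln\ln N)$ gives $t_N\sim I^{-1}(\ln N)$, which proves Eq. (21). ∎

For equal modules, the constant $q$ has a familiar form. With $H=h_*/2$, Eq. (14) becomes

$$
\tanh H=\Gamma\tanh(bH),\qquad q=\frac{1+\tanh(cH)}2 .
$$

Here $\tanh(cH)$ is the spontaneous magnetization of the Ising model on the Bethe lattice at inverse temperature $\operatorname{artanh}\Gamma$ [16].

This model orders at $\Gamma=1/b$, strictly below the detectability threshold $1/\sqrt b$. As $\Gamma$ decreases to the detectability threshold, the overlap $\chi$ therefore vanishes while $q$ stays above $1/2$. For $c=3$ we have $\tanh H=\sqrt{2\Gamma-1}$, and so

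$$
\frac{q}{1-q}=\left(\frac{1+\sqrt{2\Gamma-1}}{1-\sqrt{2\Gamma-1}}\right)^{3}.
$$

At $\Gamma=1/\sqrt2$ these odds are about $98$ to $1$. The limit $N\to\infty$ is taken first in this statement.

## VI. Comparison with arbitrary detection methods

Since $q<1$, even the most extreme elements are sometimes wrong. No other method avoids these errors.

**Theorem 4.** *Assume Eq. (1). Let a vertex set $S$ be selected by any rule, possibly randomized, that sees the graph and the parameters but not the labels. Suppose $|S|\ge K_N$ for some $K_N\to\infty$. Then for every $\eta>0$, w.h.p.*

$$
|S\cap V_1|\le(q+\eta)|S| .
$$

The bound holds simultaneously for any two such sets. A competing method thus gains nothing from being told the one bit that fixes the sign of $x$.

*Proof.* Extend the rule arbitrarily to graphs that are not simple. Give every pair consisting of a matching and a labeling the weight $\prod_{\text{vertices}}p_r\prod_{\text{edges}}w_{rr'}$, with no restriction on module sizes or on the cut. Our ensemble is this measure conditioned on those two quantities.

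Consider a $d$-ball that is a tree, and fix all labels outside its interior. Sum out the interior labels from the boundary inward. A boundary vertex contributes at most $f(+\infty)$ to the log-odds of its parent. An interior vertex whose children contribute $h_1,\dots,h_b$ contributes $f(\sum_jh_j/b)$. By monotonicity, the odds that the center has label $1$ are at most

$$
\frac{p_1}{p_2}\exp\bigl[c\,f^{\circ d}(+\infty)\bigr].
$$

Since $f^{\circ d}(+\infty)\to h_*$, we can fix $d$ so that the corresponding probability is at most $q+\eta/3$.

Sample a fixed number $m$ of vertices independently from $S$. The number of vertices whose $d$-ball is not a tree is bounded in probability, and $|S|\to\infty$. Hence w.h.p. the sampled balls are disjoint trees. Let $\mathcal E$ be the event that they are disjoint trees and that at least $(q+2\eta/3)m$ of their centers lie in $V_1$.

Condition on all auxiliary randomness, so that the sample is a function of the matching. Group together the pairs that have the same matching and the same labels outside the interiors of the balls. Within a group with disjoint tree balls, the centers have independent labels. By Hoeffding's inequality, $\mathcal E$ carries at most a fraction $e^{-2m\eta^2/9}$ of the weight of each group.

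The groups that meet our ensemble involve at most $C_dm^2$ values of the pair (module size, cut size), all at bounded distance from the prescribed values. By Eq. (A3) below, each of these ensembles has $1+o(1)$ times the total weight of ours. Therefore

$$
\limsup_{N\to\infty}\mathbb P(\mathcal E)\le C_dm^2e^{-2m\eta^2/9}.
$$

On the other hand, if $|S\cap V_1|>(q+\eta)|S|$, the sample has at least $(q+2\eta/3)m$ members in $V_1$, except with probability $e^{-2m\eta^2/9}$. Letting $m\to\infty$ proves the theorem. ∎

## VII. Summary

For two-block random regular graphs in the detectable region, every element of the second-smallest eigenvector is uniformly close to a local statistic of the planted labels [Eq. (5)]. The largest element grows as $(\ln N)^\alpha$ with $\alpha<1/2$ [Eq. (21)], which makes precise the absence of localization in these graphs. For equal modules, the maximum divided by $(\ln N)^\alpha$ has no limit. The accuracy of the largest elements saturates at the value $q$ of Eq. (14), and no method does better on a growing set of vertices.

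We have not treated the threshold itself, the undetectable region, or fluctuating degrees. For unequal modules, whether $\Phi$ is nonconstant is left open.

## Appendix A: Number of matchings with two modules

Let module $r$ have $N_r$ vertices and $n_r=cN_r$ half-edges. Let $m_{rr'}$ be the number of pairs of each type, so that $n_r=2m_{rr}+m_{12}$. The number of matchings is

$$
\mathcal N=\frac{n_1!\,n_2!}{2^{m_{11}+m_{22}}\,m_{11}!\,m_{22}!\,m_{12}!}. \tag{A1}
$$

In our ensemble, $n_r=np_r$, $2m_{rr}=np_r^2w_{rr}$, and $m_{12}=np_1p_2w_{12}$.

Fix the labels. Let $U$ be a set of disjoint pairs with type counts $\mathbf k=(k_{11},k_{22},k_{12})$. Taking a ratio of two counts (A1) gives

$$
\mathbb P(U\text{ is matched})=F(\mathbf k)\prod_{\{e,e'\}\in U}\bar M_{ee'},\qquad
F(\mathbf k)=\frac{[m_{11}]_{k_{11}}[m_{22}]_{k_{22}}[m_{12}]_{k_{12}}}{[n_1]_{2k_{11}+k_{12}}[n_2]_{2k_{22}+k_{12}}}, \tag{A2}
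$$

where $[m]_k=m!/\bigl((m-k)!\,m^k\bigr)$. Extend the factorial to complex arguments. By Stirling's formula, $F$ is analytic on the polydisk $|k_{rr'}|\le\sqrt N$, where

$$
\ln F=O\bigl((|\mathbf k|+|\mathbf k|^2)/N\bigr).
$$

In particular, $F$ is bounded on this polydisk.

*Proof of Lemma 1.* At most $v$ given vertices receive prescribed labels with probability $(1+O(v^2/N))\prod p_r$. Together with Eq. (A2), this proves (a).

Equation (A2) also shows that, after $O(v)$ pairs have been revealed, any further pair has conditional probability $O(1/N)$. Each of the $O(v)$ steps in the exploration of a ball therefore closes a cycle with conditional probability $O(v/N)$. This proves (b).

By (a), the expected number of loops and parallel pairs has a finite limit. In each factorial moment, vertex-disjoint tuples factorize and the others contribute $O(1/N)$. The number is thus asymptotically Poisson, which proves (c). ∎

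The total weight of an ensemble in Sec. VI is

$$
Z=\frac{N!}{N_1!N_2!}\;\mathcal N\prod_rp_r^{N_r}\prod_{r\le r'}w_{rr'}^{m_{rr'}} .
$$

Change the counts by bounded amounts $\delta N_r$, $\delta n_r$, $\delta m_{rr'}$, keeping $N$ fixed. Then $Z$ is multiplied by

$$
(1+o(1))\prod_rN^{-\delta N_r}(np_r)^{\delta n_r}\prod_{r\le r'}(np_rp_{r'})^{-\delta m_{rr'}}=1+o(1). \tag{A3}
$$

The equality holds because each of the three families of changes sums to zero and $\delta n_r=2\delta m_{rr}+\delta m_{12}$.

## Appendix B: Expansion in non-backtracking paths

This appendix proves Lemma 2. A *path* of length $k$ is a sequence of half-edges $(e_1,e_1',\dots,e_k,e_k',e_{k+1})$ with $Q_{e_j'e_{j+1}}=1$. The pairs $\{e_j,e_j'\}$ need not be matched. The graph of the path consists of the visited vertices, with one edge for each distinct pair.

A path is *admissible* if $e_j\ne e_j'$ for all $j$ and its graph has at most one independent cycle. Define

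$$
(\Delta_k)_{e\tilde e}=\sum\prod_{j=1}^k(M-\bar M)_{e_je_j'},
$$

where the sum is over admissible paths of length $k$ from $e$ to $\tilde e$.

### 1. The remainder

By Lemma 1(b), w.h.p. no $\ell$-ball has two independent cycles, and at most $N^{3\epsilon}$ of the $\ell$-balls are not trees. On this event, only admissible paths contribute to $B^k$ for $k\le\ell$.

Write $M_j=M_{e_je_j'}$, and similarly for $\bar M$. Sum the identity

$$
\prod_jM_j=\prod_j(M_j-\bar M_j)+\sum_j\ \prod_{i<j}(M_i-\bar M_i)\;\bar M_j\prod_{i>j}M_i
$$

over admissible paths. This gives Eq. (6), where $R_k$ removes the inadmissible paths included in the products $\Delta_{j-1}\bar BB^{k-j}$. Each entry of $|R_k|$ is therefore at most $k$ times the sum of $\prod_j(M_j+C/n)$ over inadmissible paths with the given ends.

Expand this product, so that each step either follows the matching or is a *jump* of weight $C/n$. Fix the initial half-edge and the positions of the jumps. The total weight of all paths is at most $(Cb)^k$. Under the normalized weight, the jumps land at independent uniform half-edges.

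Suppose that each landing vertex has a tree as its $\ell$-ball, and lies at distance greater than $2\ell$ from the initial vertex and from the other landing vertices. The stretches between jumps are then vertex-disjoint, only the first can contain a cycle, and the jumps join them in a chain. Such a path is admissible.

The supposition fails with probability at most $N^{4\epsilon-1}$. The row sums of $|R_k|$ are thus at most $\ell(2Cb)^\ell N^{4\epsilon-1}$, which is below $N^{-3/4}$ for small $\epsilon$. Reading paths backward gives the same bound for the column sums. Hence $\|R_k\|\le N^{-3/4}$.

### 2. The moments

Fix the labels, an integer $m$, and $m$ lengths, each at most $\ell$, with sum $k$. We claim that

$$
\sum\Bigl|\mathbb E\prod_{\text{all steps}}(M-\bar M)_{ee'}\Bigr|\le N(\ln N)^{C}\,b^{k/2}. \tag{B1}
$$

The sum runs over the $m$-tuples of admissible paths with these lengths whose union is connected. Constants may now depend on $m$.

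Let the union have $v$ vertices, $a$ edges, and $g=a-v+1$ independent cycles. Call a vertex *special* if it is an endpoint of a path or has degree at least three. Every leaf is an endpoint, so there are at most $2g+4m$ special vertices. They divide the edges into at most $\nu=3g+4m$ chains. Every other vertex has degree two and uses two different half-edges.

*The expectation.* Call a pair *free* if it is traversed exactly once and shares no half-edge with another pair. Let there be $a_1$ free pairs. Half-edges can be shared only at special vertices, so at most $2\nu$ pairs share one. Counting traversals gives

$$
k\ge2a-a_1-2\nu. \tag{B2}
$$

For a pair that is not free and is traversed $t$ times, write its factor as $\beta M_{ee'}+\beta'\bar M_{ee'}$. Here $|\beta|\le1$ and $|\beta'|=\bar M_{ee'}^{\,t-1}$. When these factors are expanded, the absolute values of the coefficients sum to at most $C4^\nu$.

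After we extract the product of $\bar M_{ee'}$ over all distinct pairs, each term has the form

$$
\mathbb E\prod_U\frac{M_{ee'}}{\bar M_{ee'}}\prod_{\text{free}}\Bigl(\frac{M_{ee'}}{\bar M_{ee'}}-1\Bigr).
$$

This vanishes unless the pairs in $U$ are disjoint. If they are, Eq. (A2) shows that it is a mixed finite difference of $F$ of order $a_1$, at arguments of size $O(\ln N)$. Cauchy's estimate bounds it by $Ca_1!\,(2/\sqrt N)^{a_1}\le Cb^{-a_1/2}$. By Eq. (B2), the expectation in Eq. (B1) is at most

$$
C^\nu\,b^{k/2-a}\prod_{\text{distinct pairs}}\bar M_{ee'}
$$

in absolute value.

*The sum for one shape.* A *shape* is the union graph with its $m$ walks, without the names of vertices and half-edges. There are $cb$ choices of half-edges at each nonspecial vertex, and at most $C^\nu$ choices in total at the special ones.

To sum over vertex names, bound the $g$ factors outside a spanning tree by $C/n$. Then remove the leaves of the tree one at a time, using $\sum_j(1+\Gamma\sigma_i\sigma_j)=N$. The sum of $\prod\bar M_{ee'}$ over all names is at most

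$$
C^\nu(cb)^vN^vn^{-a}\le cb\,C^{\nu}N^{1-g}b^a .
$$

Each shape therefore contributes at most $C^\nu N^{1-g}b^{k/2}$, after enlarging $C$.

*The number of shapes.* Since $g\le m\ell$, the chains, their ends, and their lengths can be chosen in at most $(C\ell)^{C\nu}$ ways. A walk is specified by its endpoints, the set of chains it uses, and at most two further choices. Indeed, its length is prescribed, it does not backtrack, and its own graph has at most one cycle. Hence there are at most $(\ln N)^{C(g+1)}$ shapes for each $g$. Summing over $g\ge0$ proves Eq. (B1).

The expansions of $\operatorname{tr}(\Delta_\ell\Delta_\ell^{\mathrm T})^p$ and of $\sum_e(\Delta_\ell^{\,j}\Delta_k\sigma)_e^{2p}$ involve a fixed number of admissible paths with connected union. Since $\sigma$ is bounded, Eq. (B1) gives, for fixed integers $p$ and $j$,

$$
\mathbb E\|\Delta_\ell\|^{2p}\le N(\ln N)^Cb^{p\ell},\qquad
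\mathbb E\|\Delta_\ell^{\,j}\Delta_k\sigma\|_\infty^{2p}\le N(\ln N)^Cb^{p(j\ell+k)} .
$$

Markov's inequality with large $p$, and a union bound over $k\le\ell$, prove Eq. (7). ∎

## Appendix C: Oscillation of the prefactor

Let $p_1=p_2$, and suppose that $\Phi$ is constant. Then $I$ is a pure power. By Legendre duality, $\Lambda(s)=Cs^\rho$ for some $C>0$. We derive a contradiction.

The functions $\phi_1,\phi_2$ have no common zero. Indeed, $\Pi$ is invertible, so by Eq. (16) a common zero at $z$ would give one at every $z/\theta^k$, whereas $\phi_r(0)=1$. The meromorphic function $u=\phi_1/\phi_2$ satisfies

$$
u(\theta z)=\mathcal R(u(z)),\qquad \mathcal R(u)=\frac{u^b+\beta}{1+\beta u^b},\qquad \beta=\frac{1-\Gamma}{1+\Gamma}.
$$

The map $\mathcal R$ preserves the unit circle, its interior, and its exterior.

By symmetry, $\phi_2(z)=\phi_1(-z)$, so $|u|=1$ on the imaginary axis. Since $u(0)=1$ and $u'(0)>0$, near the origin we have $|u|>1$ exactly when $\operatorname{Re}z>0$. The functional equation extends this equivalence to the whole plane. In particular, $\phi_1$ has no zero with $\operatorname{Re}z\ge0$.

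Iterating Eq. (16) on the positive axis gives

$$
Cz^\rho=\ln\phi_1(z)+\mathcal G(u(z)),\qquad
\mathcal G(u)=\sum_{k\ge0}b^{-k-1}\ln\bigl[\Pi_{11}+\Pi_{12}\,\mathcal R^{\circ k}(u)^{-b}\bigr]. \tag{C1}
$$

Because $\Pi_{12}<\Pi_{11}$, the function $\mathcal G$ is analytic for $|u|>1$, including at infinity. Equation (C1) therefore holds throughout the right half-plane.

On the unit circle, $\mathcal R$ has angular derivative at least $b(1-\beta)/(1+\beta)=\theta$. Write $u(iy)=e^{i\vartheta(y)}$, with $\vartheta(0)=0$. Differentiating the functional equation and iterating outward from small $y$ gives $\vartheta'(y)\ge\vartheta'(0)>0$. There is thus $y_1>0$ with $u(iy_1)=1$ and $u'(iy_1)\ne0$.

Let $\zeta(z)$ be the analytic solution of $u(\zeta(z))=u(z)$ near $z=0$ with $\zeta(0)=iy_1$. It maps points with positive real part to points with positive real part. Subtracting Eq. (C1) at $\zeta(z)$ from Eq. (C1) at $z$, we obtain

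$$
Cz^\rho=C\zeta(z)^\rho+\ln\phi_1(z)-\ln\phi_1(\zeta(z)).
$$

The right-hand side is analytic at $z=0$. The left-hand side is not, because $1<\rho<2$. This contradiction completes the proof of Theorem 2. ∎
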